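\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.6cm]{geometry}

\def\DP{{}^{\mathrm{C}}_0\!\mathcal{D}^{\gamma}_{\alpha,\beta,\omega}}
\def\Rset{\mathbb{R}}
\def\Cset{\mathbb{C}}
\def\eu{\mathrm{e}}
\def\iu{\mathrm{i}}
\def\du{\mathrm{d}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bf\Large Stability of Prabhakar systems with time-varying\\[1mm]
normal coefficients: discs and critical curvatures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{6mm}

\noindent\textbf{Abstract.}
The stability region of the Prabhakar derivative has a curved boundary. We show that its curvature matters as soon as the coefficients depend on time. The parameters are taken in the completely monotonic range, with $\beta>\alpha\gamma$. In every dimension $n\ge2$, the linear systems whose time-varying coefficient is a complex normal matrix with spectrum in a compact set $K$ are asymptotically stable, uniformly with respect to the coefficient, if and only if $K$ lies in a closed disc contained in the stability region. The optimal decay rate and the worst-case growth rate are also obtained. For complex scalar equations we solve the local problem: at each smooth boundary point we find the critical curvature which separates stable from unstable small tangent caps. As a consequence, for every $\gamma>0$ there is a periodic scalar coefficient, confined to a compact convex subset of the stability region, which produces exponential growth. For the Caputo derivative ($\gamma=0$) this is impossible.\\

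\noindent\textbf{Keywords:} Fractional Prabhakar derivative; stability region; time-varying coefficients; circle criterion; parametric resonance.

\section{Introduction}

The three-parameter Mittag-Leffler function of Prabhakar \cite{Prabhakar} generates a fractional calculus which is used to describe relaxation of Havriliak--Negami type in the time domain. The corresponding derivative $\DP$ acts like a Caputo derivative of order $\beta$ over short times, and of order $\beta-\alpha\gamma$ over long times. Its history and applications are surveyed in \cite{Survey}.

For linear systems with constant coefficients, Garrappa and Kaslik \cite{GK} determined the region $S$ in which the eigenvalues must lie for asymptotic stability. Their result extends the theorem of Matignon \cite{Matignon} for the Caputo derivative. There is one visible difference between the two cases: Matignon's region is bounded by two rays, whereas $S$ is bounded by two curved arcs.

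Less is known when the coefficients depend on time. Cong, Doan and Tuan \cite{CDT} proved that a stable Caputo system stays stable under perturbations satisfying an integral smallness condition. Common Lyapunov inequalities were proposed for switched Caputo systems in \cite{HTV}, and Lyapunov's direct method was applied to time-varying Prabhakar systems in \cite{DA}. Sharp bounds for Caputo equations with a normal operator were recently obtained in \cite{KMU}, for constant coefficients. We are not aware of a result, even for the Caputo derivative, which says exactly how much of the stability region survives when the coefficient varies.

In this paper we ask for which compact sets $K\subset S$ the system
\begin{equation}\label{sys}
\DP\, y(t)=A(t)y(t),\qquad y(0)=y_0\in\Cset^n,
\end{equation}
is asymptotically stable, uniformly over all measurable normal matrices $A(t)$ with spectrum in $K$. The restriction to normal matrices isolates the effect of memory. Indeed, for the ordinary derivative every compact subset of the open left half-plane has this property, because $|y|^2$ is a Lyapunov function.

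We work with completely monotonic kernels and $\beta>\alpha\gamma$. For $n\ge2$ the answer is complete: $K$ must lie in a closed disc contained in $S$ (Theorem \ref{thm.disc}). For $n=1$ the answer is different, and we obtain it locally, for small circular caps tangent to the boundary of $S$ (Theorem \ref{thm.local}). The threshold for the curvature of the cap is the supremum of an average of two curvatures, one for each side band of a modulation. It follows that, for scalar equations and for commuting matrices, stability of the convex hull is sufficient when $\gamma=0$ and is insufficient for every $\gamma>0$ (Theorem \ref{thm.dichotomy}). Thus the classical theorems on switching among commuting or triangular matrices \cite{NB,LHM} extend, in convex-hull form, to the Caputo derivative and to no other Prabhakar derivative in our range.

Several ingredients are classical. The $L^2$ estimate for a disc is the circle criterion \cite{Zames}, and discs inside stability regions play a similar role for multistep methods \cite{Dahlquist}. That criterion is known to be necessary for full balls of complex gains \cite{HP} and for perturbations with memory \cite{MT,CL}; here the perturbations are memoryless and $K$ may consist of two points. The link between normal matrices and separation by circles is due to Wielandt \cite{Wielandt}, and rotating eigenvectors appear, with non-normal matrices, in the example of Markus and Yamabe \cite{MY}. Our passage from $L^2$ bounds to pointwise decay is a causal version of a localization argument of Sj\"ostrand \cite{Sjostrand}.

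The plan is as follows. Section \ref{S:Prelim} collects properties of the symbol and of the resolvent. Section \ref{S:Tests} gives one test for stability and one for instability. Systems are treated in Section \ref{S:Discs} and scalar equations in Section \ref{S:Scalar}. Section \ref{S:Examples} contains two explicit examples.

\section{Preliminaries on the Prabhakar derivative and its symbol}\label{S:Prelim}

Throughout the paper we assume that
\begin{equation}\label{par}
\omega<0,\qquad 0<\alpha\le1,\qquad \gamma\ge0,\qquad \beta\le1,\qquad
a\coloneqq\beta-\alpha\gamma\in(0,1).
\end{equation}
The case $\gamma=0$ is the Caputo derivative of order $\beta\in(0,1)$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the induced norm. We write $\|\cdot\|_T$ for the norm of $L^2(0,T)$, $*$ for convolution on $[0,\infty)$, and $\hat f$ for the Laplace transform (LT).

Under \eqref{par} the Prabhakar kernel $P(t)=t^{\beta-1}E^\gamma_{\alpha,\beta}(\omega t^\alpha)$ is locally integrable and completely monotonic \cite{MG,Survey}. For $\Re s>0$ its LT is $1/F(s)$, where
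\[
F(s)=s^{a}(s^\alpha-\omega)^\gamma
\]
and principal branches are used. The \emph{symbol} $F$ is analytic in $\Cset\setminus(-\infty,0]$. It satisfies $|F(s)|\sim|s|^\beta$ at infinity and $|F(s)|\sim|\omega|^\gamma|s|^a$ at the origin, where we set $F(0)=0$.

As usual, a solution of \eqref{sys} is a continuous function such that
\[
y=y_0+P*(Ay).
\]
For bounded measurable $A$ there is exactly one, since the right-hand side is a contraction in the norm $\sup_t\eu^{-\sigma t}|y(t)|$ when $F(\sigma)>\sup_t\|A(t)\|$.

For $\sigma\ge0$ we define the closed sets
\[
U_\sigma=\{F(s):\Re s\ge\sigma\},\qquad V_\sigma=\{F(s):\Re s=\sigma\}.
\]
By the open mapping theorem $\partial U_\sigma\subset V_\sigma$. The \emph{stability region} is $S=\Cset\setminus U_0$. By \cite[Theorem 1]{GK}, it is the region bounded by the root locus $V_0$ which contains the open left half-plane.

\begin{remark}
The case $\beta=\alpha\gamma$ is excluded because no nonzero solution then tends to zero, even for constant $A$. Indeed, if $y(t)\to0$, letting $s\to0^+$ in $(F(s)I-A)s\hat y(s)=F(s)y_0$ gives $|\omega|^\gamma y_0=0$.
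\end{remark}

\begin{lemma}\label{lem.inj}
If $\Re s\ge0$ and $s\ne0$, then $\Re F'(s)>0$. In particular, $F$ is injective on the closed right half-plane.
\end{lemma}

\begin{proof}
By symmetry let $\phi=\arg s\in[0,\pi/2]$. We have
\[
F'(s)=\frac{F(s)}{s}\left(a+\alpha\gamma\,\frac{s^\alpha}{s^\alpha-\omega}\right),\qquad
0\le\arg(s^\alpha-\omega)\le\alpha\phi .
\]
The first factor has argument in $[(a-1)\phi,(\beta-1)\phi]\subset(-\pi/2,0]$, and the second has argument in $[0,\pi/2)$. Hence $\Re F'>0$. Injectivity follows by integrating $F'$ along segments; the singularity at $0$ is integrable.
\end{proof}

For $c\in\Cset$ let $R_c$ be the locally integrable solution of $R_c=P+cP*R_c$, and let $y_c=1+c\int_0^tR_c$. Their transforms are $1/(F-c)$ and $F/(s(F-c))$. By the variation of constants formula \cite[Chapter 2]{GLS},
\begin{equation}\label{voc}
y=y_0+P*(Ay+h)\quad\Longleftrightarrow\quad y=y_c\,y_0+R_c*\bigl((A-cI)y+h\bigr).
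\end{equation}

\begin{lemma}\label{lem.kernel}
The following statements hold.
\begin{itemize}
\item[i.] If $\sigma\ge0$ and $c\notin U_\sigma$, then for all $t>0$
\[
\eu^{-\sigma t}|R_c(t)|\le C\min\{t^{\beta-1},t^{-1-a}\},\qquad
\eu^{-\sigma t}|y_c(t)|\le C(1+t)^{-a}.
\]
\item[ii.] If $c=F(\iu\mu)$ with $\mu>0$, then $R_c(t)-\eu^{\iu\mu t}/F'(\iu\mu)$ is integrable on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The zeros of $F(s+\sigma)-c$ in the closed sector $|\arg s|\le3\pi/4$ form a compact set which misses the closed right half-plane. Hence $|F(s+\sigma)-c|\ge c_0(1+|s|)^\beta$ on some sector $|\arg s|\le\vartheta$, with $\vartheta>\pi/2$ and $c_0>0$. On this sector the transform $G(s)=1/(F(s+\sigma)-c)$ of $\eu^{-\sigma t}R_c$ satisfies
\begin{equation}\label{Gbounds}
|G(s)|\le C|s|^{-\beta},\qquad |G(s)-G(0)|\le C|s|^a ,
\end{equation}
and the transform of $\eu^{-\sigma t}y_c$ is bounded by $C\min\{|s|^{-1},|s|^{a-1}\}$.

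We invert along the contour $\Gamma$ made of the rays $\arg s=\pm\vartheta$, $|s|\ge1/t$, and the arc $|s|=1/t$, $|\arg s|\le\vartheta$. The estimates follow from
\[
\int_\Gamma|\eu^{st}|\,|s|^p\,|\du s|=C_p\,t^{-1-p},\qquad \int_\Gamma\eu^{st}\,\du s=0 .
\]

(ii) By Lemma \ref{lem.inj}, $\iu\mu$ is a simple zero of $F-c$ and the only one in the closed right half-plane, hence also in a slightly larger sector. Therefore
\[
G(s)=\frac1{F(s)-c}-\frac1{F'(\iu\mu)(s-\iu\mu)}
\]
is analytic there and satisfies \eqref{Gbounds}. The same inversion applies.
\end{proof}

\section{Asymptotic stability with time-varying coefficients}\label{S:Tests}

For a nonempty compact set $\cA$ of $n\times n$ matrices, let
\[
\Phi_\cA(t)=\sup\bigl\{|y(t)|:\ y\text{ solves \eqref{sys}},\ |y_0|=1,\ A:[0,\infty)\to\cA\text{ measurable}\bigr\}.
\]
This function is locally bounded. For a nonempty compact set $K\subset\Cset$, let $\cN_n(K)$ be the set of normal $n\times n$ matrices with spectrum in $K$, and put $\Phi_{n,K}=\Phi_{\cN_n(K)}$. We say that $K$ is \emph{$n$-stable} if $\Phi_{n,K}(t)\to0$ as $t\to\infty$. Block-diagonal matrices show that $\Phi_{n,K}\le\Phi_{n+1,K}$. A solution is said to \emph{grow exponentially} if $\limsup_{t\to\infty}t^{-1}\log|y(t)|>0$.

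We first record the standard effect of fast switching.

\begin{lemma}\label{lem.relax}
We have $\Phi_{\conv\cA}=\Phi_\cA$ and $\Phi_{n,\conv K}=\Phi_{n,K}$.
\end{lemma}

\begin{proof}
On $[0,T]$, a measurable $A$ with values in $\conv\cA$ is a weak-$*$ limit of step functions $A_m$ with values in $\cA$: average $A$ over short intervals, write each average as a convex combination, and subdivide accordingly. The solutions with the same initial value satisfy
\[
y_m-y=P*\bigl(A_m(y_m-y)\bigr)+P*\bigl((A_m-A)y\bigr).
\]
The last term is equicontinuous and tends to zero pointwise, hence uniformly. The contraction estimate gives $y_m\to y$. The second identity follows from the first, because diagonalization shows that $\cN_n(\conv K)\subset\conv\cN_n(K)$.
\end{proof}

For $\sigma\ge0$, we say that $\cA$ has \emph{property $(E_\sigma)$} if there is a constant $M$ such that
\[
y=P*(Ay+h)\quad\Longrightarrow\quad\|\eu^{-\sigma t}y\|_T\le M\|\eu^{-\sigma t}h\|_T
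\]
for all $T>0$, all $y,h\in L^2(0,T)$ and all measurable $A$ with values in $\cA$. Solutions of \eqref{sys} need not be square integrable even in the stable autonomous case, so an argument is needed to deduce decay from this property.

\begin{proposition}\label{prop.decay}
If $\cA$ has property $(E_\sigma)$, then $\Phi_\cA(t)\le C\eu^{\sigma t}(1+t)^{-a}$.
\end{proposition}

\begin{proof}
Since $-1\notin U_\sigma$, we may use Lemma \ref{lem.kernel} with $c=-1$. Put $R=\eu^{-\sigma t}R_{-1}$, $B=A+I$ and $b=\max_{A\in\cA}\|A+I\|$. No constant below depends on the function $A$.

If $z\in L^2(0,T)$ and $f=z-R*(Bz)$, then by \eqref{voc} property $(E_\sigma)$ applies to $\eu^{\sigma t}(z-f)$ with $h=\eu^{\sigma t}Bf$. With $M'=1+Mb$, this gives
\begin{equation}\label{lower}
\|z\|_T\le M'\,\|z-R*(Bz)\|_T .
\end{equation}

Next, for a measurable function $0\le\chi\le1$ and for $L\ge2$, $x\ge0$, we have
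\begin{equation}\label{small}
\int_0^x\chi(\tau)|R(\tau)|\Bigl(\frac{1+x}{1+x-\tau}\Bigr)^a\du\tau
\le(1+L)^a\int_0^\infty\chi|R|+CL^{-a}.
\end{equation}
Indeed, the fraction is at most $1+L$ unless $x>L$ and $\tau>x/2$. That remaining part contributes at most $Cx^{a}x^{-1-a}x^{1-a}=Cx^{-a}$. Thus the left-hand side of \eqref{small} is small, uniformly in $x$, when $\int\chi|R|$ is small.

Let $y$ solve \eqref{sys} with $|y_0|=1$, and put $u=\eu^{-\sigma t}y$. Then $u=g+R*(Bu)$ with $|g(t)|\le C(1+t)^{-a}$. For $\delta\in(0,1)$ and $x>0$ set
\[
z(t)=\eu^{-\delta(x-t)}u(t),\qquad m(x)=\|z\|_x .
\]
A direct computation gives
\[
\bigl(z-R*(Bz)\bigr)(t)=\eu^{-\delta(x-t)}g(t)
+\int_0^tR(\tau)(1-\eu^{-\delta\tau})\,\eu^{-\delta(x-t)}(Bu)(t-\tau)\,\du\tau .
\]
By \eqref{lower} and Minkowski's inequality,
\[
m(x)\le C_\delta(1+x)^{-a}+M'b\int_0^x(1-\eu^{-\delta\tau})|R(\tau)|\,m(x-\tau)\,\du\tau .
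\]
We multiply by $(1+x)^a$ and take the supremum over a bounded interval $[0,T]$. For small $\delta$, \eqref{small} with $\chi=1-\eu^{-\delta\tau}$ lets us absorb the integral. Hence $m(x)\le C(1+x)^{-a}$. Extending $u$ by zero to $t<0$, we deduce $\int_{x-1}^x|u|\le C(1+x)^{-a}$.

Finally, for each $\eta>0$,
\[
\int_\eta^\infty|R(\tau)||u(t-\tau)|\,\du\tau\le C_\eta\sum_{0\le j\le t}(1+j)^{-1-a}(1+t-j)^{-a}\le C_\eta'(1+t)^{-a}.
\]
Therefore $|u(t)|\le C''_\eta(1+t)^{-a}+b\int_0^\eta|R(\tau)||u(t-\tau)|\,\du\tau$. For small $\eta$ the last term is absorbed as before, with $\chi$ the indicator of $[0,\eta]$.
\end{proof}

Instability will be detected by explicit solutions of the adjoint equation.

\begin{proposition}\label{prop.dual}
Let $s_1,\dots,s_m$ be distinct numbers with real part $\sigma\ge0$, and let $q_1,\dots,q_m\in\Cset^n$. Let $A$ be bounded and measurable, with
\begin{equation}\label{adjoint}
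A(t)^{\mathsf T}\sum_jq_j\eu^{-s_jt}=\sum_jF(s_j)q_j\eu^{-s_jt},\qquad t\ge0 .
\end{equation}
Suppose that a solution of \eqref{sys} satisfies $\eu^{-\sigma t}y(t)\to0$. If no $s_j$ vanishes, then $\sum_js_j^{-1}F(s_j)\,q_j^{\mathsf T}y_0=0$. If $s_1=0$, then $q_1^{\mathsf T}y_0=0$.
\end{proposition}

\begin{proof}
For $\Re s>\sigma$ we have $F(s)\hat y(s)-s^{-1}F(s)y_0=\widehat{Ay}(s)$. Take $s=s_j+\delta$ with $\delta>0$, multiply by $q_j^{\mathsf T}$ and sum. By \eqref{adjoint},
\[
\sum_j\bigl(F(s_j+\delta)-F(s_j)\bigr)q_j^{\mathsf T}\hat y(s_j+\delta)
=\sum_j\frac{F(s_j+\delta)}{s_j+\delta}\,q_j^{\mathsf T}y_0 .
\]
The hypothesis on $y$ implies $\delta\,\hat y(s_j+\delta)\to0$ as $\delta\to0$. In the first case we let $\delta\to0$. In the second case we do so after multiplying by $\delta/F(\delta)$, which tends to zero because $a<1$.
\end{proof}

\section{Stable sets for systems: the disc criterion}\label{S:Discs}

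We need two classical facts of convex geometry (see \cite{DGK}). By Kirchberger's theorem, if the convex hulls of two subsets of $\Rset^3$ meet, then so do the hulls of subsets having at most five points altogether. By Fenchel's theorem, each point in the convex hull of a compact connected planar set lies on a segment joining two points of that set.

\begin{lemma}\label{lem.four}
Let $K\subset\Cset$ be nonempty, compact and convex. Let $V\subset\Cset\setminus K$ be closed, connected and unbounded. If every closed disc containing $K$ meets $V$, then some circle contains four distinct points $\lambda_1,u_1,\lambda_2,u_2$, in this cyclic order, with $\lambda_j\in K$ and $u_j\in V$.
\end{lemma}

\begin{proof}
Project $K$ and $V\cup\{\infty\}$ stereographically onto the unit sphere. The images are disjoint, compact and connected. Their convex hulls meet, since otherwise a strictly separating plane would cut off a cap corresponding to a closed disc which contains $K$ and misses $V$.

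By Kirchberger's theorem, one of the two images contains points $z_1,z_2$ such that $[z_1,z_2]$ meets the convex hull of the other image $Z'$. Points of the sphere are extreme in the ball, so $z_1\ne z_2$. We project $\Rset^3$ along the line through $z_1,z_2$ and apply Fenchel's theorem to the projection of $Z'$. This gives $z_1',z_2'\in Z'$ such that $[z_1',z_2']$ meets that line, and therefore meets $[z_1,z_2]$. The images are disjoint, so the two chords cross inside the ball. Their endpoints thus alternate on a circle of the sphere.

Back in the plane, the four points alternate on a circle or on an extended line. The second case is impossible, because $[\lambda_1,\lambda_2]\subset K$ would contain $u_1$ or $u_2$.
\end{proof}

We can now characterise the $n$-stable sets for $n\ge2$.

\begin{theorem}\label{thm.disc}
Assume \eqref{par}. Let $K\subset\Cset$ be nonempty and compact, $n\ge2$ and $\sigma\ge0$. The following statements are equivalent:
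\begin{itemize}
\item[i.] $\eu^{-\sigma t}\Phi_{n,K}(t)\to0$ as $t\to\infty$;
\item[ii.] $K$ is contained in a closed disc which does not meet $U_\sigma$;
\item[iii.] $\Phi_{n,K}(t)\le C\eu^{\sigma t}(1+t)^{-(\beta-\alpha\gamma)}$ for some $C$ and all $t\ge0$.
\end{itemize}
In particular, $K$ is $n$-stable if and only if it lies in a closed disc contained in $S$.

If $K$ is convex and (ii) fails, there is a periodic, real-analytic function $A(t)\in\cN_2(K)$ with constant eigenvalues for which some solution satisfies $\eu^{-\sigma t}y(t)\not\to0$.
\end{theorem}

\begin{proof}
Assume (ii), and let the disc have centre $c$ and radius $r$, so that $r<d\coloneqq\dist(c,U_\sigma)$. Every $A\in\cN_n(K)$ satisfies $\|A-cI\|\le r$. The function $\eu^{-\sigma t}R_c$ is integrable, and its Fourier transform is bounded by $1/d$. If $y=P*(Ay+h)$, then \eqref{voc} and Plancherel's theorem give
\begin{equation}\label{circle}
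d\,\|\eu^{-\sigma t}y\|_T\le r\|\eu^{-\sigma t}y\|_T+\|\eu^{-\sigma t}h\|_T .
\end{equation}
This is property $(E_\sigma)$, and Proposition \ref{prop.decay} yields (iii). Clearly (iii) implies (i).

By Lemma \ref{lem.relax} and the inequality $\Phi_{2,K}\le\Phi_{n,K}$, the implication from (i) to (ii) follows from the last assertion of the theorem. Let therefore $K$ be convex, and suppose that (ii) fails.

If $K$ contains a point $F(s_1)$ with $\Re s_1\ge\sigma$, we take $A=F(s_1)I$. Proposition \ref{prop.dual} with $m=1$ shows that $\eu^{-t\Re s_1}y(t)\not\to0$ whenever $y_0\ne0$, which suffices.

Otherwise every closed disc containing $K$ meets both $U_\sigma$ and its complement, hence meets $V_\sigma$. Lemma \ref{lem.four} gives points $\lambda_j\in K$ and $u_j=F(s_j)$, with $s_j=\sigma+\iu\nu_j$, which alternate on a circle of centre $c$ and radius $r$. We label them so that $s_2\ne0$, and put
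\[
\Lambda=\diag(\lambda_1,\lambda_2),\qquad W=\diag(u_1,u_2).
\]
The chords $[\lambda_1,\lambda_2]$ and $[u_1,u_2]$ cross. Hence there are unit vectors $p,q$ with positive entries such that $p^*\Lambda p=q^*Wq$. Moreover $|(\Lambda-cI)p|=r=|(W-cI)q|$. The pairs $(p,(\Lambda-cI)p)$ and $(q,(W-cI)q)$ thus have the same Gram matrix, and a unitary matrix $Q$ maps the first onto the second. The normal matrix $N=Q\Lambda Q^*$ then satisfies $Nq=Wq$.

Define
\[
A(t)=\bigl(D(t)ND(t)^{-1}\bigr)^{\mathsf T},\qquad D(t)=\diag(\eu^{-\iu\nu_1t},\eu^{-\iu\nu_2t}).
\]
This matrix is normal, has eigenvalues $\lambda_1,\lambda_2$ and has period $2\pi/|\nu_1-\nu_2|$. Since $A(t)^{\mathsf T}D(t)q=D(t)Wq$, identity \eqref{adjoint} holds with $q_1,q_2$ the projections of $q$ onto the coordinate axes. For $y_0=(1,0)^{\mathsf T}$ we have $q_1^{\mathsf T}y_0\ne0=q_2^{\mathsf T}y_0$. By Proposition \ref{prop.dual}, $\eu^{-\sigma t}y(t)\not\to0$.
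\end{proof}

\begin{remark}
The worst-case exponential growth rate, when positive, equals the infimum of the values of $\sigma$ for which (ii) holds. In the stable case the exponent $a=\beta-\alpha\gamma$ is optimal. Indeed, for $c\in S$ we have $\hat y_c(s)\sim-c^{-1}|\omega|^\gamma s^{a-1}$ as $s\to0^+$, so $y_c(t)$ is not $o(t^{-a})$.
\end{remark}

\begin{remark}\label{rem.ball}
Estimate \eqref{circle} holds for every $n\ge1$ and uses only $\|A(t)-cI\|\le r$. Hence solutions are $O(t^{-a})$ for all such coefficients, normal or not, when $r<\dist(c,U_0)$, and this bound on $r$ is sharp. For comparison, when $\gamma=0$ the condition of \cite[Theorem 5]{CDT} covers this ball for $r<1/\|R_c\|_{L^1}$ and gives no rate.
\end{remark}

\section{Scalar equations and the curvature of the root locus}\label{S:Scalar}

A scalar coefficient has no eigenvectors to rotate, and we shall see that the disc condition is no longer necessary. We study sets close to a boundary point $F(\iu\mu)$ with $\mu>0$; the case $\mu<0$ follows by conjugation. Put
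\[
v=|F'(\iu\mu)|,\qquad \Theta=\frac{\iu F'(\iu\mu)}{v},\qquad
\zeta(\lambda)=\frac{\lambda-F(\iu\mu)}{\Theta}.
\]
In the coordinate $\zeta$, the tangent to the root locus is the real axis. For real $\nu\ne\mu$ let
\[
k(\mu,\nu)=-2\,\Im\frac1{\zeta(F(\iu\nu))}=-\frac2v\,\Re\frac{F'(\iu\mu)}{F(\iu\nu)-F(\iu\mu)} .
\]
This is the signed curvature of the circle which is tangent to the root locus at $F(\iu\mu)$ and passes through $F(\iu\nu)$. It tends to zero as $|\nu|\to\infty$. It extends continuously to $\nu=\mu$ by the curvature of the root locus,
\[
k(\mu,\mu)=\kappa(\mu)=\frac1v\,\Re\frac{F''(\iu\mu)}{F'(\iu\mu)} .
\]
We define the \emph{critical curvatures}
\[
k_1(\mu)=\sup_{\Omega>0}\frac{k(\mu,\mu+\Omega)+k(\mu,\mu-\Omega)}2,\qquad
k_n(\mu)=\sup_{\nu\in\Rset}k(\mu,\nu)\quad(n\ge2).
\]
They satisfy $\max\{\kappa,0\}\le k_1\le k_2<\infty$.

For $k,\varepsilon>0$ consider the open convex \emph{cap}
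\[
C_{k,\varepsilon}=\Bigl\{\lambda:\ \Im\zeta(\lambda)>\frac k2|\zeta(\lambda)|^2,\ |\zeta(\lambda)|<\varepsilon\Bigr\},
\]
which is a piece of the tangent disc of radius $1/k$. We note that
\begin{equation}\label{capinS}
k>\kappa(\mu)\quad\Longrightarrow\quad C_{k,\varepsilon}\subset S\ \text{ for small }\varepsilon .
\end{equation}
Indeed, by Lemma \ref{lem.inj} the points of $U_0$ near $F(\iu\mu)$ have the form $F(\iu\mu+x+\iu\Omega)$ with $x\ge0$ and $\Omega$ both small. At such points Taylor's formula gives
\[
\Im\zeta-\tfrac k2|\zeta|^2=-vx-\tfrac12(k-\kappa)v^2\Omega^2+o(x+\Omega^2)\le0 .
\]

We first show that the three curvatures are different when $\gamma>0$.

\begin{lemma}\label{lem.gap}
If $\gamma>0$, there is a nonempty open interval of values of $\mu$ on which $0<\kappa(\mu)<k_1(\mu)$. At all but countably many of its points, also $k_1(\mu)<k_2(\mu)$.
\end{lemma}

\begin{proof}
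Let $\mathcal S=F'''/F'-\frac32(F''/F')^2$ be the Schwarzian derivative of $F$. By Taylor's formula, the even part in $h$ of $F'(s)/(F(s+h)-F(s))$ is
\[
-\frac{F''(s)}{2F'(s)}-\frac{\mathcal S'(s)}{24}h^2+O(h^4).
\]
Write $\log F'(\iu\mu)=\ell(\mu)+\iu\psi(\mu)$, so that $v=\eu^\ell$ and $\kappa=\psi'/v$. Set
\[
J(\mu)\coloneqq-\Im\mathcal S(\iu\mu)=\psi''-\ell'\psi'=v\kappa' .
\]
Taking $s=\iu\mu$ and $h=\iu\Omega$, we obtain
\[
\frac{k(\mu,\mu+\Omega)+k(\mu,\mu-\Omega)}2=\kappa(\mu)+\frac{J'(\mu)}{12v}\,\Omega^2+O(\Omega^4).
\]
For the first assertion it is therefore enough to find a point where $\kappa>0$ and $J'>0$.

We have $F'(s)=s^{a-1}(s^\alpha-\omega)^{\gamma-1}(\beta s^\alpha-a\omega)$. Put $b=a/\beta\in(0,1)$ and $z=(\iu\mu)^\alpha/|\omega|=r\eu^{\iu\varphi}$, where $\varphi=\alpha\pi/2$. Let a dot denote $\mu\,\du/\du\mu$, so that $\dot r=\alpha r$. Then
\begin{equation}\label{logder}
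\dot\ell+\iu\dot\psi=a-1+\alpha(\gamma-1)\frac z{1+z}+\alpha\frac z{b+z}.
\end{equation}
The imaginary part is $\dot\psi=pg$, where
\[
p=\frac{\alpha r^2\sin\varphi}{|1+z|^2|b+z|^2}>0,\qquad
g=\frac{(\gamma-1)|b+z|^2+b|1+z|^2}{r}=n_2r+n_1+\frac{n_0}r ,
\]
and
\[
n_2=\frac{\gamma(\beta-\alpha)}\beta,\qquad n_1=2b\gamma\cos\varphi\ge0,\qquad n_0=b(1-b+\gamma b)>0 .
\]

\noindent\textit{The case $\alpha\le\beta$.} Here $g>0$, so $\kappa>0$ on $(0,\infty)$. As $\mu\to\infty$ we have $F''/F'=O(\mu^{-1})$, $\mathcal S=O(\mu^{-2})$ and $v\sim\beta\mu^{\beta-1}$. Hence $\kappa\to0$ and $J\to0$. If $J'\le0$ everywhere, then $J\ge0$, and $\kappa$ is positive and nondecreasing. This contradicts $\kappa\to0$.

\smallskip
\noindent\textit{The case $\alpha>\beta$.} Now $n_2<0$, so
\[
\dot g=\alpha(n_2r-n_0/r)<0,\qquad|\ddot g|=\alpha^2|n_2r+n_0/r|\le|\dot g| ,
\]
and $g$ has exactly one zero $r_*$. At $r=\sqrt b$ we have $|b+z|^2=b|1+z|^2$, whence $g=\gamma b|1+z|^2/r>0$. Thus $r_*>\sqrt b$. The function
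\[
\frac{\alpha\sin\varphi}{p}=\Bigl|z+1+b+\frac bz\Bigr|^2
=\Bigl(1+b+\bigl(r+\tfrac br\bigr)\cos\varphi\Bigr)^2+\bigl(r-\tfrac br\bigr)^2\sin^2\varphi
\]
increases for $r\ge\sqrt b$, so $\dot p\le0$ at $r_*$. Both fractions in \eqref{logder} have real part in $[0,1]$, which gives $\dot\ell\ge a-1-\alpha>-2$. At $r_*$, where $\dot\psi=0$, we conclude that
\[
\mu^3J'=\dddot\psi-(3+\dot\ell)\ddot\psi
=2\dot p\dot g+p\ddot g-(3+\dot\ell)p\dot g\ \ge\ (2+\dot\ell)\,p\,|\dot g|>0 .
\]
For $r$ slightly smaller than $r_*$ we therefore have both $\kappa>0$ and $J'>0$.

\smallskip
\noindent\textit{Proof of the second assertion.} Suppose that $0<\kappa(\mu)<k_1(\mu)=k_2(\mu)$. The supremum defining $k_1$ is then attained at some $\Omega>0$, and $k(\mu,\mu\pm\Omega)=k_2(\mu)$. So the open tangent disc of curvature $k_2(\mu)$ misses $V_0$, and its boundary passes through three points of $V_0$. These points span a triangle.

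For two different discs of this kind, the difference of the two functions $|\lambda-\text{centre}|^2-\text{radius}^2$ is affine and not identically zero. It is nonpositive on one triangle and nonnegative on the other, so the triangles have disjoint interiors. Hence there are only countably many such discs. Finally, a fixed circle with centre $c$ contains only countably many points $F(\iu\mu)$, because $|F(\iu\mu)-c|^2$ is real-analytic and unbounded on $(0,\infty)$.
\end{proof}

The next result shows that $k_n$ is the exact stability threshold for small caps.

\begin{theorem}\label{thm.local}
Assume \eqref{par}, and let $\mu>0$, $k>0$ and $n\ge1$.
\begin{itemize}
\item[i.] If $k>k_n(\mu)$, there is $\varepsilon>0$ such that every nonempty compact set $K\subset C_{k,\varepsilon}$ is $n$-stable, with $\Phi_{n,K}(t)\le C_K(1+t)^{-(\beta-\alpha\gamma)}$.
\item[ii.] If $k<k_n(\mu)$, then for every $\varepsilon>0$ there is a periodic, real-analytic, normal $n\times n$ matrix $A(t)$ with spectrum in $C_{k,\varepsilon}$ for which a solution of \eqref{sys} grows exponentially. For $n\ge2$ its eigenvalues can be taken constant.
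\end{itemize}
\end{theorem}

\begin{proof}
\textit{Statement (i) for $n=1$.} By Proposition \ref{prop.decay} it suffices to verify $(E_0)$. Let $\lambda(t)\in K$ and $y=P*(\lambda y+h)$ on $(0,T)$. Write $\zeta=\zeta(\lambda(t))=\xi+\iu\eta$. Then $\eta\ge\eta_0>0$, with $\eta_0$ depending on $K$. In this part $\|\cdot\|=\|\cdot\|_T$, and $o(1)$ denotes quantities which tend to zero with $\varepsilon$ and do not depend on $K$, $\lambda$, $h$ or $T$.

By Lemma \ref{lem.kernel}(ii),
\[
\Theta\,\eu^{-\iu\mu t}R_{F(\iu\mu)}(t)=\frac\iu v+\rho(t),\qquad\rho\in L^1(0,\infty).
\]
For real $\Omega\ne0$ we have $\hat\rho(\iu\Omega)=1/\zeta(F(\iu\mu+\iu\Omega))-1/(v\Omega)$, and so $\Im\hat\rho(\iu\Omega)=-\frac12k(\mu,\mu+\Omega)$. For $f\in L^2(0,T)$, extended by zero, Plancherel's theorem gives
\[
\mathcal Q(f)\coloneqq\Im\int_0^Tf\,\overline{\rho*f}\,\du t
=\frac1{4\pi}\int_\Rset k(\mu,\mu+\Omega)\,|\hat f(\iu\Omega)|^2\,\du\Omega .
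\]
If $f$ is real, then $|\hat f(\iu\Omega)|$ is even in $\Omega$. Hence
\begin{equation}\label{real}
\mathcal Q(f)\le\tfrac12k_1\|f\|^2\qquad\text{for real }f .
\end{equation}

Set $Y=\eu^{-\iu\mu t}y$, $H=\eu^{-\iu\mu t}h/\Theta$ and $X=\zeta Y+H$. By \eqref{voc},
\[
Y=Z+\rho*X,\qquad Z(t)=\frac\iu v\int_0^tX .
\]
Since $\Im\int_0^TX\overline Z=-\frac v2|Z(T)|^2\le0$, computing $\Im\int_0^TX\overline Y$ in two ways gives
\begin{equation}\label{energy}
\mathcal E\coloneqq\int_0^T\eta|Y|^2\le\mathcal Q(X)+\|H\|\|Y\| .
\end{equation}
We now replace $X$ first by $\xi Z$, and then by the real function $\xi|Z|$.

The definition of the cap gives $\|\zeta Y\|^2\le2\mathcal E/k$ and $\|\eta Y\|^2\le\varepsilon\mathcal E$. Put $N=\sqrt{2\mathcal E/k}+\|H\|$, so that $\|X\|\le N$. From $\xi Z=\xi Y-\xi(\rho*X)$ and $X-\xi Z=\iu\eta Y+\xi(\rho*X)+H$ we get
\[
\|\xi Z\|\le(1+o(1))N,\qquad\|X-\xi Z\|\le o(1)N+\|H\| .
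\]
As $|\mathcal Q(f)-\mathcal Q(g)|\le\|\rho\|_{L^1}\|f-g\|(\|f\|+\|g\|)$, it follows that
\begin{equation}\label{step1}
\mathcal Q(X)\le\mathcal Q(\xi Z)+o(1)N^2+C\|H\|N .
\end{equation}

Next, $|\mathcal Q(\xi Z)-\mathcal Q(\xi|Z|)|\le\int_0^T|\rho(\tau)|\,I(\tau)\,\du\tau$, where
\[
I(\tau)=\int_\tau^T|\xi(t)\xi(t-\tau)|\,\Bigl|Z(t)\overline{Z(t-\tau)}-|Z(t)||Z(t-\tau)|\Bigr|\,\du t .
\]
Clearly $I(\tau)\le2\|\xi Z\|^2$. We also have $\bigl|z\overline{z'}-|z||z'|\bigr|\le2|z||z-z'|$, and the norm of $Z-Z(\cdot-\tau)$ in $L^2(\tau,T)$ is at most $\tau\|X\|/v$. Hence $I(\tau)\le2\varepsilon\tau\|\xi Z\|\|X\|/v$. By dominated convergence,
\begin{equation}\label{step2}
|\mathcal Q(\xi Z)-\mathcal Q(\xi|Z|)|\le CN^2\int_0^\infty|\rho(\tau)|\min\{1,\varepsilon\tau\}\,\du\tau=o(1)N^2 .
\end{equation}

Combining \eqref{real}--\eqref{step2} and recalling that $k_1\ge0$, we obtain
\[
\tfrac k2(N-\|H\|)^2=\mathcal E\le\bigl(\tfrac12k_1+o(1)\bigr)N^2+C\|H\|N+\|H\|\|Y\| .
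\]
Fix $\varepsilon$ so small that the term $o(1)$ is below $(k-k_1)/4$. Since $\|Y\|\le\sqrt{\mathcal E/\eta_0}\le C_KN$, we conclude that $N\le C_K\|H\|$. Thus $\|y\|\le C_K\|h\|$, which is $(E_0)$.

\medskip
\noindent\textit{Statement (ii) for $n=1$.} Choose $\Omega>0$, different from $\mu$ and $\mu/2$, such that
\[
\bar k\coloneqq\tfrac12\bigl(k(\mu,\mu+\Omega)+k(\mu,\mu-\Omega)\bigr)>k .
\]
Put $\zeta_j=\zeta(F(\iu\mu+\iu j\Omega))$. Then $\zeta_0=0$, and $\zeta_j\ne0$ for $j\ne0$ by Lemma \ref{lem.inj}. The operator $\mathcal L:\eu^{\iu j\theta}\mapsto\zeta_j\eu^{\iu j\theta}$ is therefore invertible on trigonometric polynomials of mean zero. Define such polynomials $p_1,p_2$ by
\[
\mathcal Lp_1=\cos\theta,\qquad
\mathcal Lp_2=p_1\cos\theta+m+\frac{\iu k}4\cos2\theta,\qquad
m=-\frac14\Bigl(\frac1{\zeta_1}+\frac1{\zeta_{-1}}\Bigr).
\]
The second equation is solvable because $p_1\cos\theta$ has mean $-m$. Note that $\Im m=\bar k/4$.

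For small $\delta>0$ the polynomial $q=1+\delta p_1+\delta^2p_2=\sum_{|j|\le2}q_j\eu^{\iu j\theta}$ has no real zeros. Uniformly in $\theta$,
\[
\frac{\mathcal Lq}q=\delta\cos\theta+\delta^2\Bigl(m+\frac{\iu k}4\cos2\theta\Bigr)+O(\delta^3),
\]
and consequently
\begin{equation}\label{inside}
\Im\frac{\mathcal Lq}q-\frac k2\Bigl|\frac{\mathcal Lq}q\Bigr|^2=\frac{\bar k-k}4\,\delta^2+O(\delta^3).
\end{equation}
For $\sigma\ge0$ let $s_j=\sigma+\iu(\mu+j\Omega)$ and
\begin{equation}\label{lambda}
\lambda_\sigma(t)=\frac{\sum_{|j|\le2}q_jF(s_j)\eu^{-\iu j\Omega t}}{\sum_{|j|\le2}q_j\eu^{-\iu j\Omega t}} .
\end{equation}
This periodic, real-analytic coefficient satisfies \eqref{adjoint}.

When $\sigma=0$, we have $\zeta(\lambda_0(t))=(\mathcal Lq/q)(-\Omega t)$ and $\sum_jq_jF(s_j)/s_j=F(\iu\mu)/(\iu\mu)+O(\delta)$. By \eqref{inside} we can fix $\delta$ so that this sum is nonzero and $\lambda_0(t)\in C_{k,\varepsilon}$ for all $t$. Both properties persist for small $\sigma>0$. By Proposition \ref{prop.dual}, every nonzero solution with coefficient $\lambda_\sigma$ then satisfies $\eu^{-\sigma t}y(t)\not\to0$.

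\medskip
\noindent\textit{The case $n\ge2$.} If $k>k_2$, the open tangent disc of curvature $k$ misses $V_0$. It meets $S$ by \eqref{capinS}, so it is contained in $S$. Each of its compact subsets lies in a smaller closed disc, and Theorem \ref{thm.disc} gives (i).

If $k<k_2$, choose $\nu\ne\mu$ with $k(\mu,\nu)>k$. Consider the M\"obius map $w_\sigma(\lambda)=-\Theta/(\lambda-F(\sigma+\iu\mu))$, and define $\lambda_\pm$ by
\[
w_\sigma(\lambda_\pm)=w_\sigma(F(\sigma+\iu\nu))\pm L .
\]
The cap is given by $\Im w_0>k/2$ and $|w_0|>1/\varepsilon$, while $\Im w_0(F(\iu\nu))=k(\mu,\nu)/2$. So $\lambda_\pm\in C_{k,\varepsilon}$ for a large fixed $L>0$ and $\sigma=0$, hence also for small $\sigma>0$. A closed disc which contains $\lambda_\pm$ but not $F(\sigma+\iu\mu)$ is mapped by $w_\sigma$ onto a disc. By convexity of the image, it contains $F(\sigma+\iu\nu)$. Thus every closed disc containing $[\lambda_-,\lambda_+]$ meets $U_\sigma$. The last assertion of Theorem \ref{thm.disc} gives (ii) for $n=2$. For $n>2$ we append the block $\lambda_+I$.
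\end{proof}

We can now separate the Caputo derivative from all the other Prabhakar derivatives.

\begin{theorem}\label{thm.dichotomy}
Assume \eqref{par}.
\begin{itemize}
\item[i.] Let $\gamma=0$. For every $n\ge1$, a nonempty compact set $K$ is $n$-stable if and only if $\conv K\subset S$. If $\cA$ is a nonempty compact set of simultaneously triangularizable (for instance, commuting) matrices, then $\Phi_\cA(t)\to0$ if and only if every matrix in $\conv\cA$ has its spectrum in $S$. In that case $\Phi_\cA(t)=O(t^{-\beta})$.
\item[ii.] Let $\gamma>0$. There are a compact convex set $K\subset S$ and a periodic, real-analytic function $\lambda(t)\in K$ such that every nonzero solution of $\DP\,y=\lambda(t)y$ grows exponentially. There is also a segment which is $1$-stable but not $2$-stable.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{prop.dual}, a constant matrix with an eigenvalue in $U_0$ has a solution which does not tend to zero. Together with Lemma \ref{lem.relax}, this shows that both conditions are necessary.

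For $\gamma=0$ the set $U_0$ is the closed convex sector $|\arg\lambda|\le\beta\pi/2$. A compact convex subset of $S$ is strictly separated from it by a line, and hence lies in a large closed disc contained in $S$. The first assertion follows from Remark \ref{rem.ball}.

For the second, we may take the matrices upper triangular. The $j$-th diagonal entries of the matrices in $\conv\cA$ form a compact convex subset of $S$, which has property $(E_0)$ by \eqref{circle}. Estimating the components from the last to the first, with the off-diagonal terms included in $h$, we obtain $(E_0)$ for $\cA$. Proposition \ref{prop.decay} completes the proof.

(ii) By Lemma \ref{lem.gap}, choose $\mu$ with $0<\kappa<k_1<k_2$. Take first $k\in(\kappa,k_1)$, and $\varepsilon$ as in \eqref{capinS}. Theorem \ref{thm.local}(ii) provides $\lambda(t)$, and we let $K\subset C_{k,\varepsilon}$ be the convex hull of its range. Take next $k\in(k_1,k_2)$, and $\varepsilon$ as in Theorem \ref{thm.local}(i) for $n=1$. The segment joining the two eigenvalues given by Theorem \ref{thm.local}(ii) for $n=2$ has the required properties.
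\end{proof}

\begin{remark}
The last assertion shows that, when $\gamma>0$, Theorem \ref{thm.disc} cannot be extended to $n=1$. The instability in (ii) also occurs for real systems. Separating real and imaginary parts gives a planar system with coefficient
$\bigl(\begin{smallmatrix}\Re\lambda(t)&-\Im\lambda(t)\\ \Im\lambda(t)&\Re\lambda(t)\end{smallmatrix}\bigr)$.
These matrices are normal and commute, and every matrix in their convex hull has its spectrum in $S$.
\end{remark}

\section{Explicit examples}\label{S:Examples}

Take $\alpha=\beta=1$, $\gamma=1/2$ and $\omega=-1$, so that $F(s)=\sqrt s\,\sqrt{s+1}$. Writing $F(\iu\mu)=x_1+\iu x_2$ and eliminating $\mu$ from $(x_1+\iu x_2)^2=-\mu^2+\iu\mu$, we find
\[
S=\Bigl\{x_1+\iu x_2:\ x_1<\frac{|x_2|}{\sqrt{1+4x_2^2}}\Bigr\}.
\]

\subsection{A scalar resonance}

A direct computation gives
\[
v\,\kappa(\mu)=\frac3{2(1+\mu^2)(1+4\mu^2)},\qquad
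v\,k(\mu,0)=2\,\Re\frac{F'(\iu\mu)}{F(\iu\mu)}=\frac1{1+\mu^2}.
\]
The upper branch of the root locus is the graph of a concave function of $x_2$, so $k(\mu,2\mu)\ge0$. The choice $\Omega=\mu$ therefore yields
\[
k_1(\mu)\ge\frac{k(\mu,0)}2=\frac{1+4\mu^2}3\,\kappa(\mu).
\]
Thus the resonance of Theorem \ref{thm.dichotomy}(ii) occurs near every boundary point with $\mu>1/\sqrt2$. The ratio $k_1/\kappa$ is unbounded, so at high frequencies a cap can be far more curved than the boundary of $S$ and still be unstable.

\subsection{An unstable segment}

The segment $K$ with endpoints $\lambda_1=0.4+\iu$ and $\lambda_2=0.4+3\iu$ lies in $S$, because $0.4<1/\sqrt5$. The points $u_1=0.04$ and $u_2=0.49+2\iu$ lie in $U_0\setminus V_0$, because $0.49>2/\sqrt{17}$. Hence they lie in $U_\sigma$ for some $\sigma>0$. We have
\[
0.2\,u_1+0.8\,u_2=0.4+1.6\,\iu=0.7\,\lambda_1+0.3\,\lambda_2
\]
and
\[
0.2\,|u_1|^2+0.8\,|u_2|^2=3.3924<3.56=0.7\,|\lambda_1|^2+0.3\,|\lambda_2|^2 .
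\]
By the first relation, the inequality persists when distances are measured from any centre $c$. So every closed disc containing $K$ contains $u_1$ or $u_2$. By Theorem \ref{thm.disc}, some periodic normal $2\times2$ matrix with two constant eigenvalues in $K$ produces exponential growth.

\section{Concluding remarks}

Under assumption \eqref{par} we have determined, in every dimension $n\ge2$, the compact subsets of the Prabhakar stability region which remain stable for time-varying normal coefficients: they are the subsets of the closed discs contained in the region. For scalar equations we have found the critical curvature of small caps at every smooth boundary point. The convex-hull condition is exact for the Caputo derivative and fails to be sufficient for every $\gamma>0$.

For $n=1$ and $\gamma>0$ our description is local, and it leaves out the borderline value $k=k_1(\mu)$. By Remark \ref{rem.ball} and Theorem \ref{thm.dichotomy}, the global condition for $1$-stability lies strictly between the disc condition and the convex-hull condition. We have not identified it.

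\end{document}
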